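# The Denoising Likelihood Bound for Arbitrary Classical and Quantum Markov Noise

Claude

*Autonomous unpublished manuscript*

**Summary.** Denoising Markov models are trained by maximising a lower bound on their log-likelihood, which is known for Feller processes under regularity conditions. We prove this bound for every measurable Markov noising process on a countably generated space. The learned function may be unbounded, and the generative process may explode or fail to be unique. This is the scalar case of a theorem for matrix-valued densities, which also covers quantum and hybrid classical–quantum data, where Girsanov's theorem is unavailable. The bound keeps its score matching form and contains no dimension-dependent constant. In the matrix case the generative process depends on one random number, drawn once from a logistic law, and we show that no other law can replace it.

*Keywords*: complex interpolation, denoising Markov models, evidence lower bound, Petz recovery map, score matching

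## 1. Introduction

A denoising model generates data by learning to undo a fixed noising process (Sohl-Dickstein et al., 2015). Its likelihood is rarely computable, so training relies on an evidence lower bound (ELBO). For diffusions on Euclidean space the ELBO is a score matching objective (Song et al., 2021; Huang et al., 2021).

Benton et al. (2024, Theorem 1) extended this result to a noising process $Y$ with general generator $\mathcal L$. If the generative process is parameterised by a positive function $\beta$ and started from $p_0$, they show that its output density satisfies
$$
\log p_T(x)\ \ge\ \mathbb E\Big[\log p_0(Y_T)-\int_0^T\Big\{\frac{\mathcal L^*\beta_t}{\beta_t}+\mathcal L\log\beta_t\Big\}(Y_t)\,dt\ \Big|\ Y_0=x\Big].\tag{1}
$$
The most general subsequent treatment that we know of is by Ren et al. (2026), who bound the Kullback–Leibler divergence for Feller evolution systems, including Lévy-type processes. Particular diffusions on Hilbert spaces have been handled separately (Franzese et al., 2023; Pieper-Sethmacher and Paulin, 2026). In another direction, Dupuis et al. (2026) tighten the Euclidean bound for regular score estimators.

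The general results have two restrictions. First, they need the Feller property on a locally compact space, which excludes infinite-dimensional function spaces. Second, they compare path measures, and so do not apply to quantum data, whose densities are non-commuting matrices. Guarantees for quantum denoising models have been obtained by chaining one-step error estimates (Qian et al., 2026), or by passing to a classical diffusion on pure states (Vu and Rebentrost, 2026). We are not aware of a counterpart of (1).

We remove both restrictions in Theorem 1, an ELBO for densities with values in the $d\times d$ matrices over a measurable space.

- For $d=1$ it needs no topology, Feller property, fixed reference measure, auxiliary process or boundedness. Existence of the generative process becomes a conclusion, and the bound holds for every generative process with the prescribed generator.
- For $d>1$ it gives a likelihood bound for quantum and hybrid noise, in continuous or discrete time.

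We deduce a score matching objective for matrix-valued densities, and show that the randomisation used by our generative process is forced.

## 2. Background

### 2.1. Denoising Markov models

The generative process in (1) runs backwards in the noising time, with generator
$$
\mathcal Kf=\beta^{-1}\mathcal L^*(\beta f)-f\,\beta^{-1}\mathcal L^*\beta.\tag{2}
$$
Benton et al. assume that the noising process, the generative process and an auxiliary process are all Feller. They also assume that $\beta$, $\beta^{-1}$ and several derived functions are bounded. On Euclidean space with Lebesgue measure, this excludes the optimal $\beta$, which is the density of the noised data.

### 2.2. Matrix-valued densities

A *density* is a function $q$ from a measure space $(\mathcal X,\nu)$ to the positive semidefinite $d\times d$ complex matrices with $\int\operatorname{Tr}q\,d\nu=1$. The case $d=1$ is ordinary probability, and a one-point space $\mathcal X$ gives a quantum state. The likelihood of a point $x$ together with a measurement outcome, represented by a unit vector $\psi$, is $\psi^\dagger q(x)\psi$.

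We write $\langle q,f\rangle=\int\operatorname{Tr}(qf)\,d\nu$ and identify scalars with multiples of $I$. We use two divergences,
$$
D(q\|p)=\langle q,\log q-\log p\rangle,\qquad D_{\mathrm M}(q\|p)=\sup_\omega\{\langle q,\log\omega\rangle+1-\langle p,\omega\rangle\},
$$
where $\omega$ ranges over positive definite functions with $\omega$ and $\omega^{-1}$ bounded. Both equal the Kullback–Leibler divergence when $d=1$. For quantum states, $D_{\mathrm M}$ is the largest Kullback–Leibler divergence between the outcome laws of a measurement (Berta et al., 2017).

### 2.3. Recovery maps

One step of noise is a completely positive, mass-preserving map $Q^*$ on densities. Fix a positive definite $\beta$ such that $\alpha=Q^*\beta$ is positive definite, and let $z=1+i\tau$ with $\tau\in\mathbb R$. The *rotated Petz map* $R^\tau$ is the map on densities whose adjoint is
$$
f\mapsto\alpha^{-\bar z/2}\,Q^*(\beta^{\bar z/2}f\beta^{z/2})\,\alpha^{-z/2}\tag{3}
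$$
(Petz, 1986; Wilde, 2015). For $d=1$ it is Bayes' rule with prior $\beta$. We call $\tau$ the *phase*, and we write
$$
\mu(d\tau)=\frac{\pi}{2(1+\cosh\pi\tau)}\,d\tau
$$
for the logistic law used by Junge et al. (2018). For quantum states, Sutter et al. (2017) proved that
$$
D_{\mathrm M}\Big(q\,\Big\|\int R^\tau Q^*q\ \mu(d\tau)\Big)\le D(q\|\beta)-D(Q^*q\|Q^*\beta).\tag{4}
$$

Our use of complex interpolation comes from these papers. The idea of sharing one phase between successive recovery maps appears in Wilde (2015) and in the preprint arXiv:2612.39274. Continuous-time limits of Petz maps were studied by Kwon et al. (2022) and related to diffusion models by Hu et al. (2025).

## 3. A likelihood bound on general state spaces

We first describe the noise and the learned function without using generators. We then construct the generative process, state the bound and turn it into a training objective.

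### 3.1. Notation and assumptions

Let $\mathcal X$ be a measurable space. The reference measures $(\nu_t)_{t\in[0,T]}$ are either a single $\sigma$-finite measure or a measurable family of probability measures. Let $L^1_t$ be the space of $d\times d$ matrix-valued functions with norm $\|\xi\|_1=\int\operatorname{Tr}|\xi|\,d\nu_t$, and let $L^\infty_t$ be its dual. We write $\|\cdot\|$ and $\|\cdot\|_{\mathrm F}$ for the operator and Frobenius norms, and $\mathsf DF(\beta)[r]$ for the derivative of a matrix function $F$ at $\beta$ in the direction $r$.

A *family* $g=(g_t)$ is always jointly measurable in $(t,x)$. It is *integrable* if $\int\|g_t\|_1dt<\infty$.

**Assumption 1.** The maps $Q^*_{s,t}:L^1_s\to L^1_t$, $0\le s\le t\le T$, are completely positive and preserve $\langle\cdot,I\rangle$. They satisfy $Q^*_{t,t}=\mathrm{id}$ and $Q^*_{t,u}Q^*_{s,t}=Q^*_{s,u}$. For each family with $g_s\in L^1_s$, the functions $Q^*_{s,t}g_s$ have versions jointly measurable in $(s,t,x)$.

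These maps are contractions. We denote their adjoints by $Q_{s,t}$, the data density by $q_0$, and put $q_t=Q^*_{0,t}q_0$.

**Example 1 (General Markov process).** Let $d=1$ and let the $\sigma$-algebra of $\mathcal X$ be countably generated. Let $Y$ have any transition function that is measurable in $(s,t,x)$. Choose a probability measure $\nu_0$ dominating the data, and let $\nu_t$ be the law of $Y_t$ when $Y_0\sim\nu_0$. Then Assumption 1 holds, and $Q_{s,t}f(x)=\mathbb E[f(Y_t)\mid Y_s=x]$. The measurability condition is Doob's theorem on Radon–Nikodym derivatives of kernels (Dellacherie and Meyer, 1982, V.58). The measures $\nu_t$ may be mutually singular.

**Example 2 (Finite system).** Let $\mathcal X$ be finite. Let $\mathcal L_t$ be continuous in $t$, with each $\mathcal L_t$ generating a semigroup of unital completely positive maps. The solution operators of $\partial_tq=\mathcal L_t^*q$ satisfy Assumption 1. This includes finite-dimensional Lindblad equations.

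We say that $\xi$ *solves* $\partial_t\xi=\mathcal L^*\xi+g$ on $[s,T]$ if $g$ is integrable and
$$
\xi_t=Q^*_{s,t}\xi_s+\int_s^tQ^*_{u,t}g_u\,du\qquad(s\le t\le T).
$$
This is only a shorthand, and no generator needs to exist.

**Assumption 2.** The family $\beta_t\in L^1_t$ is positive definite and solves $\partial_t\beta=\mathcal L^*\beta+r$ on $[0,T]$ for some Hermitian family $r$. The function $w=\|\beta^{-1/2}r\beta^{-1/2}\|_{\mathrm F}$ satisfies $\int_0^T\langle\beta_t,w_t\rangle\,dt<\infty$.

For $d=1$ the last condition just says that the residual $r$ is integrable. If $Q^*$ is then a strongly continuous semigroup, every positive $\beta\in C^1([0,T];L^1)\cap C([0,T];\mathcal D(\mathcal L^*))$ is allowed. For any $d$, the choice $\beta=q$ is allowed, with $r=0$, whenever $q$ is positive definite.

### 3.2. The generative process and its likelihood

For $z\in\mathbb C$ define
$$
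\ell=\mathsf D\log(\beta)[r],\qquad A_z=\beta^{-z/2}\,\mathsf D(\beta^{z/2})[r],\qquad J_tf=\beta_t^{\bar z/2}f\beta_t^{z/2}.
$$
When $d=1$ we have $\ell=r/\beta$ and $A_z=z\ell/2$.

**Definition 1.** Let $z=1+i\tau$. A *generative process with phase $\tau$* is a collection of completely positive, mass non-increasing maps $P^*_{s,t}:L^1_t\to L^1_s$ with $P^*_{s,t}P^*_{t,u}=P^*_{s,u}$ and the following property. For each $s$ and $f\in L^\infty_s$, a version of $\xi_t=J_tP_{s,t}f$ solves
$$
\partial_t\xi=\mathcal L^*\xi+A_z^\dagger\xi+\xi A_z,\qquad \xi_s=J_sf.\tag{5}
$$

Equation (5) is the backward Kolmogorov equation in integrated form. Indeed, if $\beta$ is continuously differentiable in Example 2, the product rule turns (5) into $\partial_tP_{s,t}f=\mathcal K_t^\tau P_{s,t}f$, where
$$
\mathcal K^\tau f=J^{-1}\mathcal L^*(Jf)-C^\dagger f-fC,\qquad C=\mathsf D(\beta^{z/2})[\mathcal L^*\beta]\,\beta^{-z/2}.\tag{6}
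$$
For $d=1$ the phase cancels and (6) is (2). Loss of mass represents explosion.

Fix a positive definite density $p_0\in L^1_T$. The output $p_T^\tau=P^*_{0,T}p_0$ is determined by the solution of (5) with $s=0$, through
$$
\langle p^\tau_T,f\rangle=\langle\xi_T,\ \beta_T^{-z/2}p_0\beta_T^{-\bar z/2}\rangle.\tag{7}
$$
A *model* is a choice of generative process for each $\tau$ such that (7) is measurable in $\tau$. It draws $\tau\sim\mu$ once and keeps it throughout the run, so its output is
$$
p_T=\int p_T^\tau\,\mu(d\tau).
$$

**Proposition 1.** *Under Assumptions 1 and 2 a model exists. If $w$ is bounded, the generative process with each phase is unique and preserves mass.*

The construction, in Appendix B, is in the spirit of the minimal semigroups of Davies (1977).

### 3.3. A lower bound on the log-likelihood

For positive definite matrices put $\Delta(a,b)=\|\log(a^{-1/2}ba^{-1/2})\|$, and let $\delta=\Delta(\beta_T,p_0)$. Our ELBO is the Hermitian matrix-valued function
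$$
\mathcal E=\log\beta_0+Q_{0,T}(\log p_0-\log\beta_T)+\int_0^TQ_{0,t}\ell_t\,dt.\tag{8}
$$

To give (8) a precise meaning, let $W=Q_{0,T}\delta+\int_0^TQ_{0,t}w_t\,dt$. In both $\mathcal E$ and $W$, restrict the terminal function to $\{\delta\le n\}$ and the integrand to $\{w\le n\}$, interpret the integral by duality with $L^1_0$, and let $n\to\infty$. We have $\|\log p_0-\log\beta_T\|\le\delta$ by operator monotonicity of the logarithm, and $\|\ell\|\le w$ by Lemma 1 below. Hence (8) converges on
$$
\mathcal X_0=\{x:\operatorname{Tr}W(x)<\infty\}.
$$
For $d=1$, this is exactly the set on which the expectations in (8) converge absolutely.

**Theorem 1.** *Under Assumptions 1 and 2, every model satisfies, for $\nu_0$-almost every $x\in\mathcal X_0$,*
$$
\log\operatorname{Tr}\{p_T(x)\rho\}\ \ge\ \operatorname{Tr}\{\mathcal E(x)\rho\}\qquad\text{for all }\rho\ge0\text{ with }\operatorname{Tr}\rho=1,\tag{9}
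$$
$$
\operatorname{Tr}\{p_T(x)\omega\}\ \ge\ \operatorname{Tr}\exp\{\mathcal E(x)+\log\omega\}\qquad\text{for all positive definite }\omega.\tag{10}
$$
*For $d=1$ both statements read $\log p_T(x)\ge\mathcal E(x)$. If $r=0$ and $p_0=\beta_T$, then $\mathcal E=\log p_T$.*

*Inequalities (9) and (10) also hold without Assumption 2 for any positive definite $\beta$ and Hermitian $r$ such that $w$ and $\delta$ are bounded, with $p_T^\tau$ defined by (5) and (7).*

The proof is in Appendix C. We continue (5) from the line $\operatorname{Re}z=1$ to the strip $0\le\operatorname{Re}z\le1$. This produces a subharmonic function which vanishes on the imaginary axis, is controlled by log-likelihoods on $\operatorname{Re}z=1$, and has the ELBO as its normal derivative at the origin. The law $\mu$ is the corresponding derivative of the Poisson kernel.

To obtain the score matching form, suppose that $r=\partial_t\beta-\mathcal L^*\beta$ and that Dynkin's formula holds for $\log\beta$:
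$$
Q_{0,T}\log\beta_T-\log\beta_0=\int_0^TQ_{0,t}(\partial_t+\mathcal L)\log\beta_t\,dt.
$$
Since $\ell=\partial_t\log\beta-\mathsf D\log(\beta)[\mathcal L^*\beta]$, the time derivatives in (8) cancel, leaving
$$
\mathcal E=Q_{0,T}\log p_0-\int_0^TQ_{0,t}H(\beta_t)\,dt,\qquad H(\beta)=\mathsf D\log(\beta)[\mathcal L^*\beta]+\mathcal L\log\beta.\tag{11}
$$
For $d=1$ this is the right-hand side of (1).

**Example 3 (The Feller case).** Adopt the assumptions of Benton et al. (2024), and let $u_t=p_{T-t}/\beta_t$, where $p_t$ denotes their generative marginals. The proof of their Lemma 1 gives $(\partial_t+\mathcal L)u+\ell u=0$ with $\ell=(\partial_t\beta-\mathcal L^*\beta)/\beta$. Their Assumptions 8 and 9 make $\ell$ and $\delta$ bounded. The Feynman–Kac formula then gives
$$
p_T(x)=\beta_0(x)\,\mathbb E\Big[\frac{p_0}{\beta_T}(Y_T)\exp\Big\{\int_0^T\ell_t(Y_t)\,dt\Big\}\ \Big|\ Y_0=x\Big],
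$$
which is (7). Their Theorem 1 is therefore the case $d=1$ of the last assertion of ours. In this bounded scalar case, the interpolation argument can be replaced by Jensen's inequality.

### 3.4. Training objectives and inference

By (11), maximising $\langle q_0,\mathcal E\rangle$ amounts to minimising
$$
\mathcal I_{\mathrm{ISM}}(\beta)=\int_0^T\langle q_t,H(\beta_t)\rangle\,dt.
$$
This objective is linear in the data. It can be estimated without bias by noising a data sample up to a uniformly chosen time $t$ and measuring the observable $T\,H(\beta_t)$. We also define the explicit objective
$$
\mathcal I_{\mathrm{ESM}}(\beta)=D(q_0\|\beta_0)-D(q_T\|\beta_T)-\int_0^T\langle q_t,\ell_t\rangle\,dt.
$$

**Theorem 2.** *Suppose that Assumptions 1 and 2 hold, and that $\langle q_0,\operatorname{Tr}W\rangle$, $D(q_0\|\beta_0)$ and $D(q_T\|\beta_T)$ are finite. Then every model satisfies*
$$
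D_{\mathrm M}(q_0\|p_T)\ \le\ \langle q_0,\log q_0-\mathcal E\rangle\ =\ D(q_T\|p_0)+\mathcal I_{\mathrm{ESM}}(\beta).
$$

For inference, let $\beta$ depend on a classical observation. Both theorems then apply for each value of the observation, with the posterior in place of $q_0$.

## 4. Score matching for matrix-valued densities

The objective $\langle q,H(\beta)\rangle$ is unchanged when $\beta$ is rescaled. Like the objective of Hyvärinen (2005), it therefore needs no normalising constant. It also keeps the interpretation given in the scalar case by Lyu (2009) and Benton et al. (2024, Proposition 1).

**Proposition 2.** *In Example 2, let $q_t$ and $\beta_t$ be positive definite, with $\beta$ continuously differentiable. At each time,*
$$
\langle q,H(\beta)\rangle-\langle q,H(q)\rangle=-\frac{d}{d\gamma}D\big(e^{\gamma\mathcal L^*}q\,\big\|\,e^{\gamma\mathcal L^*}\beta\big)\Big|_{\gamma=0}\ \ge0,
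$$
*with equality if $\beta\propto q$. Moreover, $\mathcal I_{\mathrm{ESM}}(\beta)=\mathcal I_{\mathrm{ISM}}(\beta)-\mathcal I_{\mathrm{ISM}}(q)$.*

**Example 4 (Depolarising noise).** If $\mathcal X$ is a point and $\mathcal Lf=d^{-1}\operatorname{Tr}f-f$, then
$$
H(\beta)=d^{-1}(\operatorname{Tr}\beta)\,\beta^{-1}-\log\beta+d^{-1}\log\det\beta-1.
$$

Dong and Leng (2026) and Shukla et al. (2026) have proposed quantum score matching losses for fitting thermal states. The significance of the present objective is that, by Theorem 2, its excess over the minimum controls the error of a generative model.

## 5. Discrete time models and split generators

Assumption 1 requires no continuity in time. Discrete time models are consequently a special case of Theorem 1, with no approximation.

Let $Q^*_j:L^1_{j-1}\to L^1_j$, $1\le j\le n$, be completely positive and mass preserving. Let $\beta^{(j)}\in L^1_{j-1}$ and $\alpha^{(j)}=Q^*_j\beta^{(j)}$ be positive definite, and let $R^\tau_j$ be the associated rotated Petz maps. Put $\beta^{(n+1)}=p_0$ and $\delta_j=\Delta(\alpha^{(j)},\beta^{(j+1)})$.

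**Theorem 3.** *Suppose that $d=1$, or that $\langle\alpha^{(j)}+\beta^{(j+1)},\delta_j\rangle<\infty$ for $j<n$. Then (9) and (10) hold almost everywhere on $\{\sum_j\operatorname{Tr}Q_1\cdots Q_j\delta_j<\infty\}$ for*
$$
p_T=\int R_1^\tau\cdots R_n^\tau p_0\ \mu(d\tau),\qquad \mathcal E=\log\beta^{(1)}+\sum_{j=1}^nQ_1\cdots Q_j\big(\log\beta^{(j+1)}-\log\alpha^{(j)}\big).
$$
*In particular, if $\mathcal X$ is finite and $e_j=D(q_{j-1}\|\beta^{(j)})-D(q_j\|\alpha^{(j)})$, then*
$$
D_{\mathrm M}(q_0\|p_T)\le D(q_n\|p_0)+\sum_{j=1}^ne_j.\tag{12}
$$

Take $p_0=q_n$. For $n=1$, (12) is (4). For $n$ steps, chaining (4) with Pinsker's inequality and the triangle inequality gives the $L^1$ error bound $\sum_j(2e_j)^{1/2}$, whereas (12) gives $(2\sum_je_j)^{1/2}$. When a continuous-time model is discretised, each $e_j$ is of order $1/n$. The first bound then grows like $n^{1/2}$, while the second stays bounded.

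Theorem 3 also lets each part of the noise have its own learned function.

**Corollary 1.** *In Example 2, let $\mathcal L=\sum_{j=1}^N\mathcal L_j$, where each $\mathcal L_j$ is as in that example. Let $\beta_{j,t}$ be positive definite and continuous in $t$. Define $\mathcal K_j^\tau$ and $H_j$ from $(\mathcal L_j,\beta_j)$ by (6) and (11). The model with generator $\sum_j\mathcal K^\tau_j$ and a single phase $\tau\sim\mu$ satisfies (9) and (10) with*
$$
\mathcal E=Q_{0,T}\log p_0-\sum_{j=1}^N\int_0^TQ_{0,t}H_j(\beta_{j,t})\,dt.
$$

Suppose that $\mathcal L_j$ acts on the $j$th of $N$ qubits and that $\beta_j$ acts on a small neighbourhood of that qubit. Then $\mathcal K_j^\tau$ and $H_j$ act only on this neighbourhood, so neither involves matrices of size $2^N$. For $d=1$, taking one summand for each possible jump gives the objective of Campbell et al. (2022), with arbitrary positive rates on the reversed jumps.

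## 6. Necessity of the logistic law

The most obvious quantum generative process has $\tau=0$, which gives the generator of Kwon et al. (2022). It does not satisfy the bound.

**Proposition 3.** *Let $\lambda$ be a probability measure on $\mathbb R$. Suppose that (9) holds for $\int p_T^\tau\,\lambda(d\tau)$ in every instance of Example 2 with $\mathcal X$ a point and $d=2$. Then $\lambda=\mu$.*

Thus every deterministic phase, and every other random phase, already fails on a single qubit. The proof is in Appendix D.

## 7. Discussion

We have shown that the denoising likelihood bound rests on positivity of the noise and integrability of the residual of $\beta$. It does not depend on the topology of the state space, on sample paths or on commutativity.

Some restrictions remain. The classical part of the state space may be infinite dimensional, but $d$ is finite. Corollary 1 is proved only for finite systems. For $d>1$ we control $D_{\mathrm M}$ rather than $D$; numerical counterexamples show that $D$ cannot be used even for one step (Fawzi and Fawzi, 2018). Finally, our results concern population objectives, and we have not studied their statistical or empirical performance.

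## Appendix A. Matrix estimates and bounded perturbations

Throughout the appendices, $z=\theta+i\tau$ lies in the strip $S=\{0\le\theta\le1\}$.

**Lemma 1.** *At each $(t,x)$, the map $z\mapsto A_z$ is entire, with $A_0=0$ and derivative $\ell/2$ at $0$. On $S$,*
$$
\|\ell\|\le w,\qquad\|A_z\|\le|z|w,\qquad\|A_z+A_z^\dagger\|\le\theta w.
$$
*If $\theta=1$, then $A_z^\dagger\beta+\beta A_z=r$.*

*Proof.* Work in a basis where $\beta=\operatorname{diag}(b_i)$. Put $\tilde r=\beta^{-1/2}r\beta^{-1/2}$ and $u=\frac12\log(b_j/b_i)$. The divided difference formula (Bhatia, 1997, Section V.3) gives
$$
\ell_{ij}=\tilde r_{ij}\frac{u}{\sinh u},\qquad (A_z)_{ij}=\tilde r_{ij}\frac{e^{zu}-1}{2\sinh u},\qquad (A_z+A_z^\dagger)_{ij}=\tilde r_{ij}\,e^{i\tau u}\frac{\sinh\theta u}{\sinh u},
$$
with limiting values at $u=0$. We have $|e^{zu}-1|\le|z|(e^{|u|}-1)\le2|z|\sinh|u|$ and $\sinh\theta|u|\le\theta\sinh|u|$. The three bounds follow in Frobenius norm, and hence in operator norm.

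If $\theta=1$, then $\beta=\beta^{\bar z/2}\beta^{z/2}$. Differentiating this product in the direction $r$ gives the last identity. ∎

**Lemma 2.** *Let $B$ be a bounded family, $g$ an integrable family and $\xi_s\in L^1_s$. The equation*
$$
\partial_t\xi=\mathcal L^*\xi+B^\dagger\xi+\xi B+g\tag{13}
$$
*has a unique solution on $[s,T]$. This remains true if $B^\dagger$ is replaced by another bounded family.*

*(a) If $\xi_s\ge0$ and $g\ge0$, then the solution of (13) satisfies $\xi_t\ge0$.*

*(b) If in addition $B+B^\dagger\le k-h$, for a constant $k\ge0$ and a bounded scalar family $h\ge0$, then*
$$
\|\xi_t\|_1+\int_s^t\langle\xi_u,h_u\rangle\,du\le e^{kT}\Big(\|\xi_s\|_1+\int_s^T\|g_u\|_1du\Big).
$$

*Proof.* Since the maps $Q^*_{u,t}$ are contractions, the $n$th term of the Picard series is $O(C^n/n!)$ in $L^1_t$, uniformly in $t$. This gives existence, and Gronwall's inequality gives uniqueness.

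For (a), put $G=I+B/n$ and let $\zeta$ solve
$$
\partial_t\zeta=\mathcal L^*\zeta+nG^\dagger\zeta G+e^{n(t-s)}g,\qquad\zeta_s=\xi_s.
$$
Every term of its Picard series is positive. By Fubini's theorem, $\xi^n_t=e^{-n(t-s)}\zeta_t\ge0$ solves (13) with the extra term $B^\dagger\xi^nB/n$. Gronwall's inequality gives $\xi^n_t\to\xi_t$, so $\xi_t\ge0$.

For (b), pair the equation with $I$ to get
$$
\langle\xi_t,I\rangle=\langle\xi_s,I\rangle+\int_s^t\big\{\langle\xi_u,B_u+B_u^\dagger\rangle+\langle g_u,I\rangle\big\}\,du,\tag{14}
$$
and apply Gronwall's inequality. ∎

By complete positivity, $\mathrm{id}\otimes Q^*_{s,t}$ also satisfies Assumption 1. Lemma 2 therefore applies to block matrices.

## Appendix B. Construction of the generative process

For $0<k\le m$, define the bounded families
$$
B_z^{k,m}=\big(A_z-zw\mathbf 1_{w>k}\big)\mathbf 1_{w\le m},
$$
and put $\varepsilon(m)=\int_0^T\langle\beta_t,w_t\mathbf 1_{w_t>m}\rangle\,dt$. Assumption 2 gives $\varepsilon(m)\downarrow0$. By Lemma 1,
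$$
\|B_z^{k,m}\|\le2|z|\,w\mathbf 1_{w\le m},\qquad B_z^{k,m}+(B_z^{k,m})^\dagger\le\theta\,(k-w\mathbf 1_{k<w\le m}).\tag{15}
$$
The growth factor in Lemma 2(b) is thus $e^{kT}$ for every $m$, which lets us send $m$ to infinity before $k$.

In this appendix $\theta=1$. For bounded $f\ge0$, let $\xi^{k,m}$ solve (13) with $B=B_z^{k,m}$, $g=0$ and initial value $J_sf$.

**Lemma 3.** *For every generative process with phase $\tau$, we have $\xi_t^{k,m}\le J_tP_{s,t}f+\eta_t$, where $\|\eta_t\|_1\le2|z|e^{kT}\|f\|_\infty\varepsilon(m)$.*

*Proof.* The family $\xi_t=J_tP_{s,t}f$ satisfies $0\le\xi\le\|f\|_\infty\beta$. By (5), it solves (13) with $B=B^{k,m}_z$ and source
$$
g_1+2w\xi\mathbf 1_{k<w\le m},\qquad g_1=(A_z^\dagger\xi+\xi A_z)\mathbf 1_{w>m}.
$$
Here $g_1$ is Hermitian, and $\int\|g_1\|_1dt\le2|z|\|f\|_\infty\varepsilon(m)$. Let $\eta$ solve (13) with source $|g_1|$ and initial value $0$. Then $\xi+\eta-\xi^{k,m}$ has initial value $0$ and a positive source, so it is positive by Lemma 2(a). Lemma 2(b) gives the bound on $\eta$. ∎

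**Proof of Proposition 1.** Take $0\le f\le I$, so that $0\le J_sf\le\beta_s$.

*The limit in $m$.* By the last identity of Lemma 1, $\beta$ solves (13) with $B=B^{k,m}_z$ and source
$$
r\mathbf 1_{w>m}+2w\beta\mathbf 1_{k<w\le m}\ \ge\ -w\beta\mathbf 1_{w>m}.
$$
Let $\eta^m$ solve (13) with source $w\beta\mathbf 1_{w>m}$ and initial value $0$. Lemma 2 and (15) give
$$
0\le\xi^{k,m}\le\beta+\eta^m,\qquad\|\eta_t^m\|_1+\int_s^t\langle\eta^m,w\mathbf 1_{k<w\le m}\rangle\,du\le e^{kT}\varepsilon(m).
$$
It follows that, for $k\le j\le m$,
$$
\int_s^T\langle\xi^{k,m},w\mathbf 1_{j<w\le m}\rangle\,du\le2e^{kT}\varepsilon(j).\tag{16}
$$
The difference $\xi^{k,m}-\xi^{k,j}$ solves (13) with $B=B_z^{k,j}$, initial value $0$ and a Hermitian source. The integrated norm of this source is at most $4|z|$ times the left side of (16). Splitting the source into positive and negative parts, we obtain
$$
\sup_t\|\xi_t^{k,m}-\xi_t^{k,j}\|_1\le8|z|e^{2kT}\varepsilon(j).
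$$
So $\xi^{k,m}$ converges, uniformly in $t$, to a family $\xi^k$ with $0\le\xi^k\le\beta$.

We may pass to the limit in the equation. On $\{w\le j\}$ the coefficients are bounded and do not depend on $m\ge j$, while (16) bounds the contribution of $\{w>j\}$ uniformly in $m$. Thus $\xi^k$ solves (13) with $B=A_z-zw\mathbf 1_{w>k}$ and $g=0$.

*The limit in $k$.* For $k<k'\le m$, the family $\xi^{k',m}$ solves the equation for $\xi^{k,m}$ with the positive source $2w\xi^{k',m}\mathbf 1_{k<w\le k'}$. Hence $\xi^k$ increases to some $\xi\le\beta$. Since $w\beta$ is integrable, dominated convergence shows that $\xi$ solves (5).

*Properties of the limit.* Set $P^k_{s,t}f=J_t^{-1}\xi^k_t$ and $P_{s,t}f=J_t^{-1}\xi_t$, and extend linearly. These maps are limits of completely positive maps, and $P_{s,t}I\le I$. If $I\ge f_n\downarrow0$, then
$$
\|J_tP_{s,t}f_n\|_1\le e^{kT}\|J_sf_n\|_1+\|J_t(P_{s,t}-P^k_{s,t})I\|_1 .
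$$
Letting $n$ and then $k$ tend to infinity shows that $P_{s,t}f_n\downarrow0$. So $P_{s,t}$ is normal, and is the adjoint of a map $P^*_{s,t}$.

The composition law holds for the truncated solution operators by uniqueness. It passes to $P^k$ because these operators are bounded uniformly in $m$, and to $P$ by monotonicity and normality. Expression (7) is measurable in $\tau$: after restriction to $\{\delta\le n\}$ it is an iterated limit of continuous functions, and we may let $n\to\infty$.

Finally, if $w$ is bounded, (5) has a unique solution by Lemma 2. For $f=I$ this solution is $\beta$, so $P_{s,t}I=I$. ∎

## Appendix C. Proofs of Theorems 1 and 2

We use the Poisson inequality for the strip, which underlies the interpolation theorem of Hirschman (1952). Let $h:S\to[-\infty,\infty)$ be continuous, bounded above, subharmonic in the interior and zero on the imaginary axis. Then, for $0<\theta<1$,
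$$
h(\theta)\le\theta\int h(1+i\tau)\,\mu_\theta(d\tau),\qquad\mu_\theta(d\tau)=\frac{\sin\pi\theta}{2\theta(\cosh\pi\tau+\cos\pi\theta)}\,d\tau.\tag{17}
$$
Each $\mu_\theta$ is a probability measure. By Scheffé's lemma, $\mu_\theta\to\mu$ in total variation as $\theta\downarrow0$.

**Proof of Theorem 1.** Fix positive definite matrices $\rho$ and $\omega$ with $\operatorname{Tr}\rho=1$. Fix a set $\Gamma\subset\mathcal X_0$ with $0<\nu_0(\Gamma)<\infty$ on which $\beta_0$, $\beta_0^{-1}$ and $W$ are bounded. Put
$$
\varphi=\rho\mathbf 1_\Gamma/\nu_0(\Gamma),\qquad f=\omega\mathbf 1_\Gamma/\nu_0(\Gamma),\qquad\varphi_t=Q^*_{0,t}\varphi.
$$
By monotone convergence,
$$
\langle\varphi_T,\delta\rangle+\int_0^T\langle\varphi_t,w_t\rangle\,dt=\langle\varphi,W\rangle<\infty.\tag{18}
$$

*Step 1: an analytic family.* Fix $k\le m$, write $B_z=B_z^{k,m}$, and define
$$
a_z=\rho^{-z/2}\omega^{z/2}\beta_0^{z/2},\qquad c_z=\exp\big(-\tfrac z2\,\delta\mathbf 1_{\delta>k}\big)\,\beta_T^{-z/2}p_0^{z/2}.
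$$
We have $e^{-\delta}\beta_T\le p_0\le e^\delta\beta_T$, and the power $\theta\in[0,1]$ is operator monotone. Therefore
$$
e^{-2\theta\delta}\le c_zc_z^\dagger\le e^{\theta k}.\tag{19}
$$
For $z,\zeta\in S$, let $\xi^{z,\zeta}$ solve
$$
\partial_t\xi=\mathcal L^*\xi+B_\zeta^\dagger\xi+\xi B_z,\qquad\xi_0=a_\zeta^\dagger\varphi a_z,
$$
and put $\kappa(z,\zeta)=\langle\xi_T^{z,\zeta},c_zc_\zeta^\dagger\rangle$.

The functions $a_z\mathbf 1_\Gamma$, $B_z$ and $c_z$ are pointwise entire in $z$, and uniformly bounded for $z$ in compact subsets of $S$. Dominated convergence in the Picard series shows that $\kappa$ is continuous on $S\times S$. By Cauchy's estimates, these functions are holomorphic in the supremum norm in the interior of $S$. Hence $\kappa(\cdot,\zeta)$ is holomorphic there. Also, $a_z\mathbf 1_\Gamma$ is bounded on all of $S$, so $\kappa(z,z)$ is bounded by (15), (19) and Lemma 2(b).

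*Step 2: subharmonicity.* Take $z_1,z_2\in S$. The block matrix $\Xi$ with blocks $\Xi_{ij}=\xi^{z_j,z_i}$ has a positive initial value and solves (13) with $B=\operatorname{diag}(B_{z_1},B_{z_2})$ and $g=0$. So $\Xi_T\ge0$ by Lemma 2(a). Conjugating by $\operatorname{diag}(c_{z_1},c_{z_2})$, taking the trace of each block and integrating shows that the matrix $(\kappa(z_j,z_i))_{ij}$ is positive semidefinite. In particular,
$$
|\kappa(z,\zeta)|^2\le\kappa(z,z)\,\kappa(\zeta,\zeta).
$$
Let $h(z)=\log\kappa(z,z)$, and let $\zeta$ be an interior point with $h(\zeta)>-\infty$. Then
$$
h(z)\ge2\log|\kappa(z,\zeta)|-h(\zeta).
$$
The right side is harmonic near $\zeta$ and equals $h(\zeta)$ at $z=\zeta$. So $h$ has the local sub-mean value property, and is subharmonic.

*Step 3: boundary values.* If $\theta=0$, then $a_z$ and $c_z$ are unitary and $B_z+B_z^\dagger=0$. By (14), $h(z)=0$.

If $\theta=1$, then $\rho^{-\bar z/2}\rho\,\rho^{-z/2}=I$, so $a_z^\dagger\varphi a_z=J_0f$. Moreover, $c_zc_z^\dagger\le\beta_T^{-z/2}p_0\beta_T^{-\bar z/2}$. Lemma 3, (7) and (19) give
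$$
\kappa(z,z)\le\langle p_T^\tau,f\rangle+2|z|e^{k(T+1)}\|f\|_\infty\varepsilon(m).\tag{20}
$$
By (17) and Jensen's inequality, $h(\theta)/\theta\le\log\int\kappa(1+i\tau,1+i\tau)\,\mu_\theta(d\tau)$. The integrand is bounded, so we may let $\theta\downarrow0$ and then use (20). This yields
$$
\limsup_{\theta\downarrow0}\frac{h(\theta)}\theta\le\log\big\{\langle p_T,f\rangle+C_k\,\varepsilon(m)\big\},\tag{21}
$$
where $C_k<\infty$ does not depend on $m$.

*Step 4: the normal derivative.* For real $\theta\in(0,1]$, put $\chi^\theta_t=(\xi_t^{\theta,\theta}-\varphi_t)/\theta$. Then
$$
\frac{\kappa(\theta,\theta)-1}{\theta}=\langle\chi_T^\theta,c_\theta c_\theta^\dagger\rangle+\Big\langle\varphi_T,\frac{c_\theta c_\theta^\dagger-I}{\theta}\Big\rangle.\tag{22}
$$
The family $\chi^\theta$ solves (13) with $B=B_\theta$, initial value $(a_\theta^\dagger\varphi a_\theta-\varphi)/\theta$ and source $(B_\theta^\dagger\varphi_t+\varphi_tB_\theta)/\theta$. As $\theta\downarrow0$, the initial value converges in $L^1_0$. Since $\|B_\theta\|\le2m\theta$, the coefficient tends to zero uniformly, and the source converges in integrated norm by dominated convergence. So $\chi_T^\theta$ converges in $L^1_T$.

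Since $c_\theta c_\theta^\dagger\to I$ pointwise and boundedly, the first term of (22) has the same limit as $\langle\chi_T^\theta,I\rangle$. By (14) and Lemma 1, this limit is
$$
\langle\varphi,\log\beta_0+\log\omega-\log\rho\rangle+\int_0^T\big\langle\varphi_t,(\ell-2w\mathbf 1_{w>k})\mathbf 1_{w\le m}\big\rangle\,dt.\tag{23}
$$
By (19), the quotient in the second term of (22) has norm at most $2\delta+e^k$. By (18) and dominated convergence, that term tends to
$$
\langle\varphi_T,\ \log p_0-\log\beta_T-\delta\mathbf 1_{\delta>k}\rangle.\tag{24}
$$
The left side of (21) is therefore the sum of (23) and (24).

*Step 5: conclusion.* Let $m\to\infty$ and then $k\to\infty$, using (18). We obtain
$$
\frac1{\nu_0(\Gamma)}\int_\Gamma\operatorname{Tr}\{\rho(\mathcal E+\log\omega-\log\rho)\}\,d\nu_0\le\log\Big\{\frac1{\nu_0(\Gamma)}\int_\Gamma\operatorname{Tr}(p_T\omega)\,d\nu_0\Big\}.
$$
It follows that, almost everywhere on $\mathcal X_0$,
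$$
\operatorname{Tr}\{\rho(\mathcal E+\log\omega-\log\rho)\}\le\log\operatorname{Tr}(p_T\omega).\tag{25}
$$
Otherwise, some rational number would lie strictly between the two sides, in the wrong order, throughout an admissible set $\Gamma$. This would contradict the previous display.

By separability and continuity, one null set serves for all $\rho$ and $\omega$. Taking $\omega=\rho$ in (25) gives (9), which extends to singular $\rho$ by continuity. Taking $\rho\propto\exp\{\mathcal E(x)+\log\omega\}$ gives (10).

If $r=0$ and $p_0=\beta_T$, then (7) gives $\langle p_T^\tau,f\rangle=\langle J_0f,I\rangle=\langle\beta_0,f\rangle$ for every bounded $f$. Hence $\log p_T=\log\beta_0=\mathcal E$.

For the last assertion, choose $k=m$ larger than both $w$ and $\delta$. No truncation is then active, and (20) is replaced by the identity $\kappa(z,z)=\langle p_T^\tau,f\rangle$, which is (7). Assumption 2 was used only for (20), so the rest of the proof is unchanged. ∎

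**Proof of Theorem 2.** The hypotheses imply that $q_0$ vanishes almost everywhere outside $\mathcal X_0$. Klein's inequality states that $\operatorname{Tr}\{q(G-\log q)\}\le\operatorname{Tr}e^G-\operatorname{Tr}q$ for $q\ge0$ and Hermitian $G$. Apply it at $x\in\mathcal X_0$ with $G=\mathcal E(x)+\log\omega(x)$, use (10) and integrate. This gives
$$
\langle q_0,\log\omega\rangle+1-\langle p_T,\omega\rangle\le\langle q_0,\log q_0-\mathcal E\rangle,
$$
and the supremum over $\omega$ is the claimed inequality. By (8) and dominated convergence, the right side equals
$$
D(q_0\|\beta_0)-\langle q_T,\log p_0-\log\beta_T\rangle-\int_0^T\langle q_t,\ell_t\rangle\,dt=D(q_T\|p_0)+\mathcal I_{\mathrm{ESM}}(\beta).\qquad∎
$$

## Appendix D. Proofs for Sections 4–6

**Proof of Proposition 2.** We have $\langle q,\mathsf D\log(q)[\mathcal L^*q]\rangle=\langle\mathcal L^*q,I\rangle=0$, so $\langle q,H(q)\rangle=\langle q,\mathcal L\log q\rangle$. The derivative of the relative entropy at $\gamma=0$ is therefore
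$$
\langle\mathcal L^*q,\log q-\log\beta\rangle-\langle q,\mathsf D\log(\beta)[\mathcal L^*\beta]\rangle=\langle q,H(q)\rangle-\langle q,H(\beta)\rangle.
$$
It is non-positive by monotonicity of relative entropy under completely positive trace-preserving maps (Lindblad, 1975). It vanishes if $\beta\propto q$, since $H$ is scale invariant.

The same calculation with $\partial_t\beta=\mathcal L^*\beta+r$ gives
$$
\frac d{dt}D(q_t\|\beta_t)=\langle q_t,H(q_t)-H(\beta_t)-\ell_t\rangle.
$$
Integrating over $[0,T]$ proves the second claim. ∎

**Proof of Theorem 3.** Let $T=n$ and $\nu_t=\nu_{\lfloor t\rfloor}$. Let $Q^*_{s,t}$ be the composition of the maps $Q^*_j$ with $s<j\le t$. Put $\beta_t=\beta^{(1)}$ on $[0,1)$ and $\beta_n=\alpha^{(n)}$. On $[j,j+1)$, for $1\le j<n$, let $\beta_t$ move linearly from $\alpha^{(j)}$ to $\beta^{(j+1)}$. The residual is then zero on $[0,1)$ and equals $\beta^{(j+1)}-\alpha^{(j)}$ on $[j,j+1)$.

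Let $\lambda_i$ be the eigenvalues of $(\alpha^{(j)})^{-1}\beta^{(j+1)}$. Those of $\beta_{j+u}^{-1}r$ are $(\lambda_i-1)/(1-u+u\lambda_i)$, so
$$
\int_j^{j+1}w_t\,dt\le\sum_i|\log\lambda_i|\le d\,\delta_j.
$$
Thus Assumption 2 holds under the stated integrability condition. For $d=1$ it holds because $r$ is integrable. The same estimate shows that $\mathcal X_0$ contains the set in the statement.

Between integer times, $\ell=\partial_t\log\beta$ and $\partial_t\beta^{z/2}=\beta^{z/2}A_z$. The first identity reduces (8) to the stated sum. The second shows that $J_tf$ solves (5) there for fixed $f$. At time $j$, equation (5) requires $\xi_j=Q^*_j\xi_{j-}$, which is the update (3). Compositions of the maps $R_j^\tau$ therefore form a generative process, and Theorem 1 applies.

Inequality (12) follows from Theorem 2, since
$$
\langle q_0,\log q_0-\mathcal E\rangle=D(q_0\|\beta^{(1)})+\sum_{j=1}^n\big\{D(q_j\|\beta^{(j+1)})-D(q_j\|\alpha^{(j)})\big\}.\qquad∎
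$$

**Proof of Corollary 1.** Let $\gamma=T/M$. For each $t\in\{0,\gamma,\dots,T-\gamma\}$ and each $j=1,\dots,N$ in turn, take a step $\exp(\gamma\mathcal L^*_{j,t})$ with prior $\beta_{j,t}$. With $n=MN$, the ELBO of Theorem 3 can be rearranged as
$$
Q_1\cdots Q_n\log p_0-\sum_{i=1}^nQ_1\cdots Q_{i-1}\big(Q_i\log\alpha^{(i)}-\log\beta^{(i)}\big).
$$
By Taylor expansion, the bracket for step $(t,j)$ is $\gamma H_j(\beta_{j,t})+O(\gamma^2)$. For fixed $\tau$, the map (3) for this step is $\mathrm{id}+\gamma\mathcal K^\tau_{j,t}+O(\gamma^2)$. Both errors are uniform in $t$ and $j$.

The product formula for finite-dimensional linear differential equations now shows that, as $M\to\infty$, the ELBO and each $p_T^\tau$ converge to those in the statement. The mixtures over $\tau$ converge by dominated convergence, so (9) and (10) pass to the limit. ∎

**Proof of Proposition 3.** Take amplitude damping noise, given by
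$$
\mathcal L^*q=VqV^\dagger-\tfrac12(V^\dagger Vq+qV^\dagger V),\qquad V=\begin{pmatrix}0&1\\0&0\end{pmatrix}.
$$
Let $\beta_0=I/2$ and $r=0$. Then $\beta_T=b=\operatorname{diag}(1-e^{-T}/2,\ e^{-T}/2)$. As $T$ varies, $u=\frac12\log(b_1/b_2)$ takes every value in $(0,\infty)$.

Let $p_0=b+\epsilon\sigma$, where $\sigma=V+V^\dagger$ and $|\epsilon|$ is small. Put $\Sigma=\int b^{-z/2}\sigma b^{-\bar z/2}\,\lambda(d\tau)$ with $z=1+i\tau$. By (7) and (8),
$$
\int p_T^\tau\,\lambda(d\tau)=\tfrac12(I+\epsilon\,Q_{0,T}\Sigma),\qquad\mathcal E=-\log2+\epsilon\,Q_{0,T}\mathsf D\log(b)[\sigma]+O(\epsilon^2).
$$
For every $\rho$, inequality (9) is an equality at $\epsilon=0$ and holds for both signs of $\epsilon$. The first-order terms must therefore agree. As $Q_{0,T}=e^{T\mathcal L}$ is invertible, we get $\Sigma=\mathsf D\log(b)[\sigma]$. Comparing off-diagonal entries gives
$$
\int e^{-i\tau u}\,\lambda(d\tau)=\frac u{\sinh u}\qquad(u>0).
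$$
The right side is the characteristic function of $\mu$, so $\lambda=\mu$. ∎
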